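\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\mix}[1]{\|#1\|_{2,\mathcal{I}}}

\begin{document}
\title{\textbf{On the optimality of Gaussian matrices for block signal recovery via $l_2/l_1$-minimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.} We ask whether Gaussian matrices are the best sensing matrices for signals made of $l$ short blocks, ordinary sparse signals included. For exact recovery they are not. A Gaussian matrix needs $(2e-o(1))s\ln(l/s)$ rows to recover all block $s$-sparse signals by $l_2/l_1$-minimization. We construct matrices that do so, stably, with $(2e-c)s\ln(l/s)$ rows, where $c>0$ is an absolute constant. In particular, the Donoho--Tanner constant $2e$ is not optimal for basis pursuit or for neighborly centrally symmetric polytopes. For the Gelfand width, which governs the worst-case error, Gaussian matrices are optimal. We prove that the $M$th width of the mixed-norm ball is $(1+o(1))\sqrt{2\ln(l/M)/M}$ when $l/M\to\infty$ and $l\le M^{1+o(1)}$. This determines the constant in the Kashin--Garnaev--Gluskin theorem in that range.
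\end{quote}

{\bf AMS Classification (2020)}: 94A12, 41A46, 52B05, 60B20

\section{Introduction}

The aim of compressed sensing is to reconstruct $x\in\R^N$ from
\begin{align}
b=\Phi x+\xi,
\end{align}
where $\Phi\in\R^{M\times N}$ has far fewer rows than columns and $\|\xi\|_2\le\rho$. In many applications the nonzero entries of $x$ come in groups. We split $x$ into blocks $x[1],\dots,x[l]$ of length $d$, so that $N=ld$ and $\mathcal I=\{d,\dots,d\}$, and we split the columns of a matrix in the same way. A signal is block $s$-sparse if at most $s$ blocks are nonzero. With $\mix{x}=\sum_i\|x[i]\|_2$, the standard decoder is the $l_2/l_1$-minimization
\begin{align}\label{P}
\min_x\mix{x}\quad\mbox{subject to}\quad\|\Phi x-b\|_2\le\rho .
\end{align}
For $d=1$ this is basis pursuit. We write $x_{-\max(s)}$ for $x$ with its $s$ largest blocks set to zero.

Most guarantees for (\ref{P}) use the block restricted isometry constant $\delta_{k|\mathcal I}$, the least $\delta$ such that $|\|\Phi x\|_2^2-\|x\|_2^2|\le\delta\|x\|_2^2$ for all block $k$-sparse $x$. Eldar and Mishali \cite{EM} proved that $\delta_{2s|\mathcal I}<\sqrt2-1$ suffices. The sharp conditions are $\delta_{ts|\mathcal I}<\sqrt{(t-1)/t}$ for $t\ge4/3$, due to Chen and Li \cite{CL}, and $\delta_{ts|\mathcal I}<t/(4-t)$ for $0<t<4/3$, due to Huang, Wang, Wang and Zhang \cite{HWWZ}. As explained in \cite{HWWZ}, such conditions are sought in order to admit more matrices, more nonzero blocks and smaller errors. This suggests two direct questions. Which matrices recover the most blocks, and which allow the smallest error?

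Up to constant factors, Gaussian matrices answer both. Exact recovery takes a number of rows of order $sd+s\ln(el/s)$ \cite{LN,ADR}. The order of the best error was found by Kashin \cite{Ka} and Garnaev and Gluskin \cite{GG} for $d=1$, and by Dirksen and Ullrich \cite{DU} for blocks. Precise constants have been studied mainly for Gaussian matrices. Donoho and Tanner \cite{DT} found the strong threshold $M\sim2e\,s\ln(l/s)$ for $d=1$ and small $s/l$, and Stojnic \cite{St} computed thresholds that depend on $d$. Spatially coupled matrices \cite{DJM} need fewer rows, but with a different decoder and for random signals. To our knowledge, no constant below $2e$ was known for uniform recovery by (\ref{P}) as $s\to\infty$, and the constant in the Kashin--Garnaev--Gluskin theorem was not known.

We show that, for short blocks, the two questions have different answers. The matrices that improve on Gaussian ones are obtained by adding a sparse perturbation of almost fixed energy to each block.

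\begin{definition}\label{def}
Let $0<\varepsilon\le1$ and $D=\varepsilon M/s$. Choose independently a matrix $G\in\R^{M\times d}$ with independent $N(0,1/s)$ entries, a Poisson variable $n$ of mean $D$, uniform indices $r_1,r_2,\ldots\in\{1,\dots,M\}$, and vectors $\zeta_1,\zeta_2,\ldots\sim N(0,\frac12I_d)$. Put $B=G+\sum_{k\le n}\mathbf e_{r_k}\zeta_k^T$, where $\mathbf e_r$ is a coordinate vector, and condition on the event
\begin{align}\label{cond}
\Big\|\frac2D\sum_{k\le n}\zeta_k\zeta_k^T-I_d\Big\|_{\rm op}\le\Big(\frac dD\Big)^{1/4},\qquad \|B\|_F^2\le\frac{8dM}{s}.
\end{align}
Let $A$ consist of $l$ independent blocks with this law. We call $\Phi=\sqrt{s/M}\,A$ an $\varepsilon$-perturbed Gaussian matrix.
\end{definition}

\begin{theorem}\label{T1}
There are absolute constants $\varepsilon,c,C>0$ with the following property. Suppose that $d/\ln(l/s)\to0$ and
\begin{align}
M=\lfloor(2e-c)\,s\ln(l/s)\rfloor .
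\end{align}
Let $\Phi$ be an $\varepsilon$-perturbed Gaussian matrix. With probability tending to one, for all $x\in\R^N$ and all $\|\xi\|_2\le\rho$, every solution $x^*$ of (\ref{P}) satisfies
\begin{align}\label{err}
\mix{x^*-x}\le C\mix{x_{-\max(s)}}+C\sqrt s\,\rho .
\end{align}
\end{theorem}

\begin{remark}
The constant $c$ is very small and we do not optimize it. The terms of order $\varepsilon$ in the failure exponent cancel because of the first condition in (\ref{cond}). The sign of the term of order $\varepsilon^2$ is decided by the number $(1-1/e)(3/e-1)$, so the gain rests on the inequality $e<3$. Fixing column weights is also known to help in group testing \cite{JAS}.
\end{remark}

A centrally symmetric polytope is $s$-neighborly if any $s$ vertices, no two of them antipodal, span a face. Basis pursuit recovers all $s$-sparse vectors exactly when the columns of $\pm\Phi$ are the $2l$ vertices of such a polytope \cite{Do}. This gives the second part of the next statement.

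\begin{corollary}
If $d/\ln(l/s)$ is below an absolute constant, some matrix with at most $(2e-c)s\ln(l/s)$ rows recovers every block $s$-sparse signal exactly by (\ref{P}) with $\rho=0$. If $l/s$ is large enough, there is an $s$-neighborly centrally symmetric polytope with $2l$ vertices in dimension at most $(2e-c)s\ln(l/s)$.
\end{corollary}

The threshold in \cite{DT} comes from the expected number of lost faces. For a true comparison we need Gaussian matrices to fail below it, so we include a proof of this fact.

\begin{theorem}\label{T2}
Fix $0<\gamma<2e$. Suppose that $l/s\to\infty$ and $M\le(2e-\gamma)s\ln(l/s)$, with $d$ arbitrary. If $\Phi$ has independent standard Gaussian entries, then with probability tending to one some block $s$-sparse $x$ is not a solution of (\ref{P}) with $b=\Phi x$ and $\rho=0$.
\end{theorem}

We turn to the second question. The Gelfand width of the mixed-norm ball is
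\begin{align}
E_M=\inf_{\Phi\in\R^{M\times N}}\ \sup_{0\ne h\in\ker\Phi}\frac{\|h\|_2}{\mix{h}} .
\end{align}
The supremum is half the largest distance between two signals of the ball $\mix{x}\le1$ that have the same measurements.

\begin{theorem}\label{T3}
Suppose that $d=o(\ln(l/M))$ and $\ln(l/M)=o(\ln M)$. Then
\begin{align}
E_M=(1+o(1))\sqrt{\frac{2\ln(l/M)}{M}},
\end{align}
and a Gaussian matrix attains this value with probability tending to one.
\end{theorem}

\begin{remark}
The upper bound is a standard consequence of Gordon's inequality. The new part is the lower bound, which holds for every matrix. The hypotheses cover the regime in which $M/l$ is first fixed and then sent to zero.
\end{remark}

\begin{remark}
Suppose that some matrix and some decoder satisfy $\|x^*-x\|_2\le C_0\mix{x_{-\max(s)}}/\sqrt s$ for all $x$, an estimate of the form proved in \cite{HWWZ}. Applying it to $\pm h$ with $h\in\ker\Phi$ gives $E_M\le C_0/\sqrt s$. In the range of Theorem \ref{T3} it follows that $M\ge(2-o(1))C_0^{-2}s\ln(l/M)$.
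\end{remark}

Section 2 contains the lemmas, Section 3 proves the theorems, and Section 4 concludes. A second-order expansion is carried out in the Appendix.

\section{Auxiliary lemmas}

For a set $S$ of blocks, $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. We put $\|x\|_{2,\infty}=\max_i\|x[i]\|_2$ and
$$L=\ln(l/s),\qquad\theta=1/e,\qquad\tau=1-\theta .$$
The support function of a set $K$ is $\sigma_K(y)=\sup_{z\in K}\langle z,y\rangle$. Its Gaussian width is $w(K)=\E\sigma_K(g)$, where $g$ is a standard Gaussian vector. The Legendre transform of $\lambda$ is $\lambda^*(z)=\sup_y(zy-\lambda(y))$.

The first lemma is Gordon's inequality \cite{Go} combined with Gaussian concentration.

\begin{lemma}\label{gordon}
Let $U,V$ be compact subsets of two Euclidean unit spheres, and let $G$ be a standard Gaussian matrix of matching size. For $t>0$, with probability at least $1-e^{-t^2/2}$,
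$$\min_{u\in U}\max_{v\in V}\langle u,Gv\rangle\ge w(V)-w(U)-t .$$
\end{lemma}

The next lemma is a case of the functional Minkowski inequality; see \cite{CK}.

\begin{lemma}\label{volume}
Let $\lambda:\R\to\R$ be smooth and even with $\lambda''\ge1$, and put $Z_\lambda=\int_\R\exp(-e\lambda^*)$. Let $X_1,\dots,X_M$ be independent with density $\exp(-e\lambda^*)/Z_\lambda$, and let $Y_r=(\lambda^*)'(X_r)$. Every symmetric convex body $K\subset\R^M$ satisfies
$$\ln\vol K\le M\ln Z_\lambda+e\,\E\Big[\sigma_K(Y)-\sum_r\lambda(Y_r)\Big].$$
\end{lemma}

\begin{proof}
Put $F(z)=e\sum_r\lambda^*(z_r)$. Let $0<t<1$, $k\in K$ and $(1-t)z=(1-t)v+tk$. Convexity gives $(1-t)F(v)\ge(1-t)F(z)-t\sigma_K(\nabla F(z))$. The Pr\'ekopa--Leindler inequality therefore yields
$$Z_\lambda^{M(1-t)}(\vol K)^t\le(1-t)^M\int\exp\big(-(1-t)F+t\sigma_K(\nabla F)\big).$$
The two sides agree at $t=0$. We may differentiate there, since $F$ is superlinear and $\|\nabla F(z)\|_2\le e\|z\|_2$. This gives
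$$\ln\vol K-M\ln Z_\lambda\le-M+\E F(X)+e\,\E\sigma_K(Y).$$
Integration by parts gives $M=e\,\E\langle X,Y\rangle$, and $\lambda^*(X_r)-X_rY_r=-\lambda(Y_r)$.
\end{proof}

We discretize by random rounding, a device used for instance in \cite{Li}.

\begin{lemma}\label{round}
Let $0<\kappa<1$ and suppose that $\|A[i]\|_F^2\le8dM/s$ for all $i$. For every block $s$-sparse $x$ there is $x'\in(\kappa/\sqrt d)\mathbb Z^N$, vanishing wherever $x$ does, such that
$$\|x-x'\|_{2,\infty}\le\kappa,\qquad\|A(x-x')\|_2\le2\kappa\sqrt M .$$
At most $(C_1/\kappa)^{sd}$ points of this lattice are supported on $s$ given blocks and have $\mix{x'}\le3s$, where $C_1$ is absolute.
\end{lemma}

\begin{proof}
Round the coordinates independently and without bias to adjacent lattice values. Then $\E\|A(x-x')\|_2^2\le\frac{\kappa^2}{4d}\cdot s\cdot\frac{8dM}{s}=2\kappa^2M$. The points to be counted correspond to vectors of $\mathbb Z^{sd}$ with $l_1$ norm at most $3sd/\kappa$.
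\end{proof}

Two functions of one variable describe the matrix of Definition \ref{def}. Let $\varphi_v$ be the density of $N(0,v)$, and let $\zeta\sim N(0,\frac12)$. Let $\mu$ be the finite measure with density $e^{\tau t^2/2}\varphi_{1/2}(t)$. Write $\exp_*\nu=\sum_{k\ge0}\nu^{*k}/k!$ for the convolution exponential of a measure $\nu$. Define
\begin{align}
W(y)&=\E e^{\zeta y-\theta\zeta^2/2}=(1+\theta/2)^{-1/2}\exp\big(y^2/(4+2\theta)\big),\\
\lambda(y)&=y^2/2+\varepsilon\big(W(y)-1+\theta/4\big),\label{lam}\\
f&=e^{-\varepsilon(1+\tau/4)}\,\varphi_1*\exp_*(\varepsilon\mu).
\end{align}
We write $\|\cdot\|_e$ for the norm of $L^p(\R)$ with $p=e$.

\begin{lemma}\label{tilt}
Fix a sufficiently small $\varepsilon>0$. Suppose that $d/L\to0$ and that $sL/M$ has a positive finite limit. Then the following estimates hold uniformly for the matrix $A$ of Definition \ref{def}.

(i) For every unit vector $u\in\R^d$ and every $y\in\R^M$,
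$$\ln\E e^{\langle A[i]u,y\rangle}\le\frac1s\sum_r\lambda(y_r)+o(L).$$

(ii) For every block $s$-sparse $x$ with $\mix{x}=s$ and every Borel set $\Omega\subset\R^M$,
$$\Prob(Ax\in\Omega)\le e^{o(M)}\|f\|_e^M(\vol\Omega)^\tau .$$
\end{lemma}

\begin{proof}
Since $D/d\to\infty$, the first condition in (\ref{cond}) has probability tending to one, by concentration of $n$ and of the singular values of a Gaussian matrix. The second has probability at least $3/4$ by Markov's inequality.

Fix a unit vector $u$ and put $Q=\sum_{k\le n}\langle\zeta_k,u\rangle^2$. On the event (\ref{cond}) we have $Q=D/2+o(L)$. Hence, for each fixed real $a$, the density of the conditioned law with respect to the unconditioned law is at most
\begin{align}\label{dom}
\exp\big(a(Q-D/2)/2+o(L)\big).
\end{align}
Under the unconditioned law, the numbers $\langle\zeta_k,u\rangle$ attached to the $M$ rows form independent Poisson processes with intensity $(\varepsilon/s)\varphi_{1/2}$. Taking $a=-\theta$ and using the exponential formula for Poisson processes, we get
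$$\ln\E e^{\langle A[i]u,y\rangle}\le\frac{\|y\|_2^2}{2s}+\frac{\theta D}4+\frac\varepsilon s\sum_r(W(y_r)-1)+o(L).$$
This is (i).

For (ii), choose $s$ blocks containing the support of $x$, and on them write $x[i]=t_iu_i$ with $t_i\ge0$ and $\|u_i\|_2=1$. Then $\sum t_i=s$. Put $v=\frac1s\sum(t_i-1)^2$, so that $\frac1s\sum t_i^2=1+v$. Let $\mu_x$ be the average of the images of $\mu$ under multiplication by the $t_i$. Apply (\ref{dom}) with $a=\tau$ to each of the $s$ blocks. It shows that $Ax$ has density at most $e^{o(M)}\prod_rf_x(z_r)$, where
$$f_x=e^{-\varepsilon(1+\tau/4)}\,\varphi_{1+v}*\exp_*(\varepsilon\mu_x).$$
By H\"older's inequality it suffices to prove $\|f_x\|_e\le\|f\|_e$.

Put $H(v,\varepsilon)=\|\varphi_{1+v}*\exp_*(\varepsilon\mu)\|_e$, and note that $H(v,0)=(1+v)^{-\tau/2}\|\varphi_1\|_e$. If $v\ge1$ and $\varepsilon$ is small, then
$$\|\varphi_{1+v}*\exp_*(\varepsilon\mu_x)\|_e\le e^{\varepsilon\mu(\R)}2^{-\tau/2}\|\varphi_1\|_e\le\|\varphi_1\|_e\le H(0,\varepsilon).$$
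Now let $v\le1$. Since $\sum(t_i-1)=0$, Taylor's formula in $t_i$ gives
$$\|\varphi_{1+v}*(\mu_x-\mu)\|_e\le\frac v2\,\|\varphi_{1+v}''\|_e\int t^2\,d\mu(t).$$
The difference $\exp_*(\varepsilon\mu_x)-\exp_*(\varepsilon\mu)$ is the convolution of $\varepsilon(\mu_x-\mu)$ with a positive measure of mass $e^{\varepsilon\mu(\R)}$. Therefore
$$\|\varphi_{1+v}*\exp_*(\varepsilon\mu_x)\|_e\le H(v,\varepsilon)+O(\varepsilon v).$$
The function $H$ is continuously differentiable on $[0,1]^2$, and $\partial_vH(v,0)<0$. So for small $\varepsilon$ the right side is at most $H(0,\varepsilon)$.
\end{proof}

The gain in Theorem \ref{T1} comes from the following lemma, which is proved in the Appendix.

\begin{lemma}\label{gain}
Let $\Theta(\varepsilon)=\ln\|f\|_e+\tau\ln Z_\lambda$, with $\lambda$ as in (\ref{lam}). There is a constant $\Gamma>10^{-3}$ such that
$$\Theta(\varepsilon)\le-\tfrac12-\tfrac12\Gamma\varepsilon^2+o(\varepsilon^2)\qquad(\varepsilon\downarrow0).$$
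\end{lemma}

The last lemma is a form of Lewis's change of density \cite{Le}.

\begin{lemma}\label{lewis}
Let $(a_k)$ be finitely many nonzero vectors in $\R^{M'}$, and let $p_k>0$. There are numbers $u_{jk}$ and $0<\beta_j\le1$ such that $\sum_j\beta_j\le M'$ and
$$p_ju_{jj}=\beta_j,\qquad\sum_kp_ku_{jk}a_k=a_j,\qquad\sum_j\frac{p_j^2}{\beta_j}u_{jk}^2=1 .$$
\end{lemma}

\begin{proof}
Minimize $\sum_kp_k\|Ta_k\|_2-\ln|\det T|$ over invertible maps $T$ of the span of the $a_k$. The minimum is attained because the sum is a norm in $T$. With $b_k=Ta_k$, the first-order condition reads $\sum_kp_kb_kb_k^T/\|b_k\|_2=I$. Take $\beta_j=p_j\|b_j\|_2$ and $u_{jk}=\langle b_j,b_k\rangle/\|b_k\|_2$.
\end{proof}

\section{Proofs of main results}

\noindent\textbf{Proof of Theorem \ref{T1}.}
Fix $\varepsilon>0$ so small that Lemma \ref{tilt} applies and $\Theta(\varepsilon)<-1/2$. Then fix $c>0$ so that $R=1/(2e-c)$ satisfies
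\begin{align}\label{choice}
eR+\Theta(\varepsilon)<0 .
\end{align}
We have $sL/M\to R$ and $sd=o(M)$. Let $0<\kappa<1/2$ be a constant, to be chosen last. The constants in $O(\kappa)$ below depend only on $\varepsilon$ and $c$.

We shall show that, with probability tending to one,
\begin{align}\label{goal}
\|Ax-Az\|_2>\kappa\sqrt M
\end{align}
for every set $S$ of $s$ blocks, every $x$ supported on $S$ with $\mix{x}=s$, and every $z$ supported on $S^c$ with $\mix{z}\le(1+\kappa)s$.

\emph{Step 1: a volume bound.} Let $B_2^M$ be the Euclidean unit ball, and put
$$K_0=\{Az:\ \mix{z}\le s,\ \|z\|_{2,\infty}\le2/\kappa\},\qquad K=(1+\kappa)K_0+5\kappa\sqrt M\,B_2^M .$$
For each $y$ we have $\sigma_{K_0}(y)=s\sum_iq_i\|A[i]^Ty\|_2$ for some probability vector $q$ with entries at most $2/(\kappa s)$. Let $\mathcal N$ be a $\kappa$-net of the unit sphere of $\R^d$ with at most $(3/\kappa)^d=e^{o(L)}$ points. By convexity of the exponential,
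$$\exp\Big(\frac{1-\kappa}s\sigma_{K_0}(y)\Big)\le\frac2{\kappa s}\sum_{i=1}^l\sum_{u\in\mathcal N}e^{\langle A[i]u,y\rangle}.$$
Lemma \ref{tilt}(i) now gives, uniformly in $y$,
$$\E_A\exp\Big(\frac1s\Big[(1-\kappa)\sigma_{K_0}(y)-\sum_r\lambda(y_r)\Big]\Big)\le e^{L+o(L)} .$$
Take for $y$ the random vector $Y$ of Lemma \ref{volume}, independent of $A$. Apply Jensen's inequality in $Y$ and Markov's inequality in $A$. With probability at least $1-1/L$,
$$\E_Y\Big[(1-\kappa)\sigma_{K_0}(Y)-\sum_r\lambda(Y_r)\Big]\le(R+o(1))M .$$
The numbers $\E Y_1^2$ and $\E\lambda(Y_1)$ are finite and depend only on $\varepsilon$. On this event, Lemma \ref{volume} therefore yields
\begin{align}\label{volK}
M^{-1}\ln\vol K\le\ln Z_\lambda+eR+O(\kappa)+o(1).
\end{align}

\emph{Step 2: discretization.} Define $K_S\subset K$ like $K$, but using only vectors supported on $S^c$. Let $\Omega_S$ be the union of the sets $Az'+K_S$, where $z'$ runs over the points of $(\kappa/\sqrt d)\mathbb Z^N$ that are supported on at most $\kappa s$ blocks of $S^c$ and satisfy $\mix{z'}\le3s$. The number of such points is at most
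$$\big(el/(\kappa s)\big)^{\kappa s}(C_1/\kappa)^{sd}=e^{(\kappa R+o(1))M}.$$
So, on the event of Step 1, the bound (\ref{volK}) also holds for every $\Omega_S$.

Suppose that (\ref{goal}) fails for some $S,x,z$. At most $\kappa s$ blocks of $z$ have norm above $2/\kappa$. Apply Lemma \ref{round} to this part of $z$, and also to $x$. The two rounding errors and $\|Ax-Az\|_2$ add up to at most $5\kappa\sqrt M$. We obtain a lattice point $x'$ supported on $S$ with
$$(1-\kappa)s\le\mix{x'}\le3s,\qquad Ax'\in\Omega_S .$$

\emph{Step 3: the union bound.} There are at most $e^{(R+o(1))M}$ pairs $(S,x')$. The set $\Omega_S$ depends only on the blocks of $A$ outside $S$, so it is independent of $Ax'$. Condition on these blocks and apply Lemma \ref{tilt}(ii) to $sx'/\mix{x'}$. The rescaling multiplies volumes by at most $(1-\kappa)^{-M}$. Thus the probability that, for some pair, $Ax'\in\Omega_S$ and $\Omega_S$ obeys the volume bound is at most
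$$\exp\Big(M\big[R+\ln\|f\|_e+\tau(\ln Z_\lambda+eR)+O(\kappa)+o(1)\big]\Big).$$
Since $1+\tau e=e$, the bracket equals $eR+\Theta(\varepsilon)+O(\kappa)+o(1)$. By (\ref{choice}) it is below a negative constant when $\kappa$ is small. This proves (\ref{goal}).

\emph{Step 4: the error estimate.} By homogeneity, (\ref{goal}) implies that for every $h\in\R^N$ and $|S|=s$,
\begin{align}\label{nsp}
\mix{h_S}\le\frac1{1+\kappa}\mix{h_{S^c}}+\frac{\sqrt s}\kappa\|\Phi h\|_2 .
\end{align}
Now let $x$ be the signal, let $S$ index its $s$ largest blocks, and put $h=x^*-x$. Feasibility gives $\|\Phi h\|_2\le2\rho$. Minimality gives $\mix{h_{S^c}}\le\mix{h_S}+2\mix{x_{-\max(s)}}$. Together with (\ref{nsp}), these inequalities yield (\ref{err}). \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{T2}.}
We use only the first column of each block, so we may take $d=1$. Deleting rows preserves failure, so we may take $M=\lfloor(2e-\gamma)sL\rfloor$.

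We first find $s$ columns with a short sum, by combining a second moment estimate with concentration as in \cite{Fr}. Form $s$ disjoint groups of $n=\lfloor l/(2s)\rfloor$ columns. For a choice of one column from each group, let $Y$ be their sum divided by $\sqrt s$. Let $Z$ count the choices with $\|Y\|_2^2\le\theta M$. By Cram\'er's theorem,
$$\E Z=n^se^{-(I+o(1))M},\qquad I=\tfrac12(\theta-1-\ln\theta)=\tfrac1{2e}.$$

Suppose that two choices share $rs$ columns. Then $\|Y\|_2^2+\|Y'\|_2^2$ has the law of $(1+r)\chi+(1-r)\chi'$, where $\chi,\chi'$ are independent chi-square variables with $M$ degrees of freedom. Put $u=(1-r)/(1+r)$. Chernoff's bound with parameter $(e-1)/(2+2r)$ shows that both choices are counted with probability at most $e^{-(I+\psi(u))M}$, where
$$\psi(u)=\tfrac12\big[\ln(1+(e-1)u)-\tau u\big],\qquad \psi'(u)=\frac{(e-1)^2(1-u)}{2e(1+(e-1)u)} .$$
Since $\psi'(u)/(1-u)$ decreases, $\psi$ is a concave function of $2u-u^2$. Also $\psi(0)=0$ and $\psi(1)=I$. Hence
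$$\psi(u)\ge(2u-u^2)I\ge\frac{2u}{1+u}I=(1-r)I .$$
Summing over the overlap, and using $e^{IM/s}\le n$ for large $L$, we get
$$\frac{\E Z^2}{(\E Z)^2}\le e^{o(M)}\Big(1+\frac{e^{IM/s}}n\Big)^s=e^{o(M)} .$$
Thus $\Prob(Z>0)\ge e^{-o(M)}$. The minimum of $\|Y\|_2$ over all choices is a $1$-Lipschitz function of $\Phi$. By Gaussian concentration it is at most $(1+o(1))\sqrt{\theta M}$ with probability tending to one. The indicator vector $x$ of the best choice then satisfies
\begin{align}\label{short}
\|x\|_1=s,\qquad\|\Phi x\|_2\le(1+o(1))\sqrt{1-\gamma/(2e)}\;s\sqrt{2L}.
\end{align}

Next form $M$ disjoint groups of $\lfloor l/M\rfloor$ indices. Let $V$ consist of the vectors with one entry $\pm M^{-1/2}$ in each group and no other nonzero entry. Since $\ln(l/M)\sim L$, we have $w(V)=(1+o(1))\sqrt{2ML}$. Apply Lemma \ref{gordon} with $U$ the unit sphere of $\R^M$ and $t=\sqrt M$. The elements of $V$ have $l_1$ norm $\sqrt M$. So, with probability tending to one, the image under $\Phi$ of the $l_1$ unit ball contains the centered Euclidean ball of radius $(1-o(1))\sqrt{2L}$. By (\ref{short}), $\Phi x=\Phi z$ for some $z$ with $\|z\|_1<s$. \qed

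\medskip
\noindent\textbf{Proof of Theorem \ref{T3}.}
Put $\Lambda=\ln(l/M)$ and fix $0<\gamma<1/3$. The hypotheses force $\Lambda\to\infty$ and $M\to\infty$.

\emph{Upper bound.} Let $r=(1+\gamma)\sqrt{2\Lambda}$. For a unit vector $h$ and a standard Gaussian vector $g$,
$$\langle g,h\rangle\le(\sqrt d+r)\mix{h}+\Big(\sum_i\big(\|g[i]\|_2-\sqrt d-r\big)_+^2\Big)^{1/2}.$$
By Gaussian concentration the sum has expectation at most $2le^{-r^2/2}=o(M)$. Let $U$ be the set of unit vectors with $\mix{h}\le(1+2\gamma)^{-1}\sqrt{M/(2\Lambda)}$. Then $w(U)\le\big(\frac{1+\gamma}{1+2\gamma}+o(1)\big)\sqrt M$. Lemma \ref{gordon}, with $V$ the unit sphere of $\R^M$, shows that the kernel of a Gaussian matrix misses $U$ with probability tending to one.

\emph{Lower bound.} By keeping one column of each block we reduce to $d=1$. Suppose that $\|h\|_2\le\delta\|h\|_1$ on $\ker\Phi$. We construct a random walk in $\ker\Phi$. Each step adds a spike to one coordinate and cancels its measurement by reweighting the others, which costs almost nothing in $l_1$ norm. The reweighting is in the spirit of stochastic localization \cite{El}.

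\emph{Step 1: the starting point.} An extreme point of $\ker\Phi\cap[-1,1]^l$ has at least $l-M$ entries equal to $\pm1$. Change the signs of columns to make it nonnegative, delete the columns where it vanishes, and normalize. This gives a probability vector $p\in\ker\Phi$ with $0<p_k\le2/l$. Let $a_k$ be the $k$th column of $\Phi$ with an entry $1$ appended. Put
$$M'=M+1,\qquad T=2(1-3\gamma)\Lambda .$$
Let $\mathcal H$ be the set of powers of two in $[M^{-0.9},M^{-0.6}]$. Its size is of order $\ln M$, so $T=o(|\mathcal H|)$.

\emph{Step 2: the walk.} The state consists of three vectors $p,h,v$ and a clock. Initially $h=p$, $v=0$, and the clock is at zero. Write $m=\sum_kp_k$, and let $\omega$ be the sum of the $M'$ largest $p_k$.

At each step, apply Lemma \ref{lewis} to the current $p$. Put $q_j=0$ if $j$ was selected in an earlier step, and otherwise put
$$q_j=\min\{M'p_j^2/\beta_j,\ 2p_j\}.$$
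If $\sum_jq_j>1$, rescale $q$ to have sum one. In either case,
\begin{align}\label{var}
\sum_jq_ju_{jk}^2\le M'\quad\mbox{for every }k .
\end{align}
For every real $u$, summing a geometric series gives $\sum_{\eta\in\mathcal H}\eta^{-1}|u|\mathbf 1_{\{\eta|u|>\gamma\}}\le2u^2/\gamma$. By (\ref{var}) we can therefore choose $\eta\in\mathcal H$ such that, with $\Delta=M'\eta^2$,
\begin{align}\label{over}
\sum_{j,k}q_jp_k\,\eta|u_{jk}|\,\mathbf 1_{\{\eta|u_{jk}|>\gamma\}}\le\frac{2m\Delta}{\gamma|\mathcal H|}.
\end{align}
Advance the clock by $\Delta$. Select the index $j$ with probability $q_j$; with the remaining probability, leave the vectors unchanged. If $j$ is selected, draw a uniform sign $\sigma$ and update simultaneously
\begin{align*}
v&\leftarrow v+\sigma\eta\,\mathbf e_j,\\
h&\leftarrow h+\sigma\eta\big((p_ku_{jk})_k-\mathbf e_j\big),\\
p_k&\leftarrow p_k\big(1+\sigma\eta u_{jk}\mathbf 1_{\{\eta|u_{jk}|\le\gamma\}}\big).
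\end{align*}
Stop as soon as the clock reaches $T$.

For large $M$, the final time lies in $[T,T+1]$ and the number of steps is at most $(T+1)M^{0.8}\le M$. The vectors $p,h,v$ are martingales, and $p$ stays positive. By Lemma \ref{lewis}, $h$ stays in $\ker\Phi$ and its coordinates sum to one. No index is selected twice, so the final $v$ always satisfies
\begin{align}\label{vbound}
\|v\|_2^2\le\frac{T+1}{M'},\qquad\|v\|_1\le M^{0.9}\,\frac{T+1}{M'}=o(1).
\end{align}
Each $\Delta$ is determined by the past. Hence, for any nonnegative submartingale $Z$, evaluated before each step,
\begin{align}\label{sub}
\E\sum_{\rm steps}\Delta\cdot Z\le(T+1)\,\E Z_{\rm final}.
\end{align}

\emph{Step 3: the $l_1$ norm stays close to one.} The vector $h-p+v$ is the sum of the increments omitted from $p$. By (\ref{over}) and (\ref{sub}) with $Z=m$, at the final time
$$\E\|h-p+v\|_1\le\frac{2(T+1)}{\gamma|\mathcal H|}=o(1).$$
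Using (\ref{vbound}), $\E m=1$ and $\sum_kh_k=1$, we obtain at the final time
\begin{align}\label{mass}
\E\|h\|_1\le1+o(1),\qquad\E|m-1|=o(1).
\end{align}

\emph{Step 4: the weights stay spread out.} Put $a=\gamma(1+\gamma)/(2-2\gamma)$. For $|t|\le\gamma$, Taylor's formula gives
$$\tfrac12\big[(1+t)^{1+\gamma}+(1-t)^{1+\gamma}\big]\le1+at^2 .$$
By (\ref{var}), one step multiplies $\sum_kp_k^{1+\gamma}$ by at most $e^{a\Delta}$ in conditional expectation. So $e^{-a\cdot{\rm clock}}\sum_kp_k^{1+\gamma}$ is a supermartingale. Since $aT\le\gamma(1-\gamma)\Lambda$, H\"older's inequality gives, at the final time,
\begin{align}\label{spread}
\E\,\omega^{1+\gamma}\le M'^{\gamma}\,\E\sum_kp_k^{1+\gamma}\le(2M'/l)^\gamma e^{a(T+1)}=O(e^{-\gamma^2\Lambda})=o(1).
\end{align}

\emph{Step 5: the $l_2$ norm grows.} We have $M'p_j^2/\beta_j\ge2p_j-\beta_j/M'$, and the indices already selected carry weight at most $\omega$. Hence $\sum_jq_j\ge\min\{1,\,2m-2\omega-1\}$. Since $0<\beta_j\le1$ and $\sum\beta_j\le M'$, we also have $\sum_jq_j\beta_j\le2\sum_jp_j\beta_j\le2\omega$. Thus at every step
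$$\sum_jq_j(1-\beta_j)\ge1-2|m-1|-4\omega .$$
The quantities $|m-1|$ and $\omega$ are convex functions of $p$, so they are submartingales. When $j$ is selected, the increments of $h$ and $v$ have inner product $-\eta^2(1-\beta_j)$. Orthogonality of martingale increments, together with (\ref{sub}), (\ref{mass}) and (\ref{spread}), now gives
$$-\E\langle h,v\rangle=\frac1{M'}\,\E\sum_{\rm steps}\Delta\sum_jq_j(1-\beta_j)\ge(1-o(1))\frac T{M'} .$$
On the other hand, $h\in\ker\Phi$, so by (\ref{vbound}) and (\ref{mass}),
$$-\E\langle h,v\rangle\le\delta\,\E\big[\|h\|_1\|v\|_2\big]\le(1+o(1))\,\delta\sqrt{T/M'} .$$
Therefore $\delta\ge(1-o(1))\sqrt{2(1-3\gamma)\Lambda/M}$, uniformly in $\Phi$. Letting $\gamma\to0$ in both bounds completes the proof. \qed

\section{Conclusions}

For short blocks, including the classical case $d=1$, the optimality of Gaussian matrices depends on the goal. They are not optimal for exact uniform recovery by $l_2/l_1$-minimization, since a sparse perturbation saves a fixed fraction of the rows while keeping stability. They are asymptotically optimal for the Gelfand width in the range of Theorem \ref{T3}. Two questions are left open. We have not found the best constant for exact recovery, only that it is below $2e$. Also, our lower bound for the width needs $l\le M^{1+o(1)}$, because of the choice of scale in (\ref{over}).

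\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{gain}.}
Let $X\sim N(0,\theta)$; its density is proportional to $\varphi_1^{\,e}$. For independent $\zeta,\zeta'\sim N(0,\frac12)$ put
$$J(u)=\E e^{u\zeta\zeta'}-1=(1-u^2/4)^{-1/2}-1 .$$
The definitions give $\varphi_1*\mu=\varphi_1W$. Integrating first in $X$, we find
\begin{gather*}
\E W(X)=1,\qquad\E W(X)^2=1+J(\theta),\qquad\E W'(X)^2=J'(\theta),\\
\E\,\frac{\varphi_1*\mu*\mu}{\varphi_1}(X)=\E e^{-\tau\zeta\zeta'}=1+J(\tau).
\end{gather*}

The map $\varepsilon\mapsto\varphi_1*\exp_*(\varepsilon\mu)$ is a convergent power series in $L^e$. The functional $\|\cdot\|_e^e$ is twice continuously differentiable, because $e>2$. Hence
$$\frac{\|\varphi_1*\exp_*(\varepsilon\mu)\|_e^e}{\|\varphi_1\|_e^e}=1+e\varepsilon+\frac{e\varepsilon^2}2\big[e+J(\tau)+(e-1)J(\theta)\big]+o(\varepsilon^2).$$
Taking logarithms, we obtain
\begin{align}\tag{A.1}
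\ln\|f\|_e=\ln\|\varphi_1\|_e-\frac{\tau\varepsilon}4+\frac{\varepsilon^2}2\big[J(\tau)+(e-1)J(\theta)\big]+o(\varepsilon^2).
\end{align}

Next put $P=W-1+\theta/4$ and $z_0=\sqrt{2\ln(1/\varepsilon)}$. On $[z-1,z+1]$, the functions $P,P',P''$ are $O(e^{z^2/4})$. For $|z|\le z_0$ we have $\varepsilon e^{z^2/4}\le\sqrt\varepsilon$, and the choice $y=z-\varepsilon P'(z)$ gives
$$\lambda^*(z)\ge\frac{z^2}2-\varepsilon P(z)+\frac{\varepsilon^2}2P'(z)^2-O(\varepsilon^3e^{3z^2/4}).$$
On this interval, therefore,
$$\exp(-e\lambda^*(z))\le\exp(-ez^2/2)\Big[1+e\varepsilon P+\frac{\varepsilon^2}2\big(e^2P^2-eP'^2\big)+O(\varepsilon^3e^{3z^2/4})\Big].$$
The error integrates to $O(\varepsilon^3)$, because $e/2>3/4$. Extending the integrals of the other terms to $\R$ costs $O(\varepsilon^e)$. For $|z|>z_0$ and small $\varepsilon$ we have $\lambda^*(z)\ge z_0|z|-z_0^2/2-1$, so this region also contributes $O(\varepsilon^e)=o(\varepsilon^2)$ to $Z_\lambda$. The variable $P(X)$ has mean $\theta/4$ and variance $J(\theta)$. It follows that
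\begin{align}\tag{A.2}
\ln Z_\lambda\le\tfrac12\ln(2\pi\theta)+\frac\varepsilon4+\frac{\varepsilon^2}2\big[e^2J(\theta)-eJ'(\theta)\big]+o(\varepsilon^2).
\end{align}

Add $\tau$ times (A.2) to (A.1). Since $\ln\|\varphi_1\|_e=-\frac12\ln(2\pi)+\frac\theta2\ln(2\pi\theta)$, the constant terms sum to $\frac12\ln\theta=-\frac12$. The linear terms cancel. This gives the stated expansion with
$$\Gamma=(e-1)J'(\theta)-(e^2-1)J(\theta)-J(\tau).$$

To bound $\Gamma$, write $J(u)=\sum a_ku^k$, summed over even $k\ge2$. Here $a_4=3/128$, and $0<a_k\le\frac5{16}2^{-k}$ for $k\ge6$. Then $\Gamma=\sum a_kc_k$ with
$$c_k=(e-1)(ke-e-1)\theta^k-\tau^k .$$
Direct computation gives $c_2=0$, $c_4=\tau(3\theta-1)>0.065$, and $c_k\ge-\tau^k$ for all $k$. As $(\tau/2)^2<1/10$,
$$\Gamma\ge\frac3{128}\cdot0.065-\frac5{16}\cdot\frac{10^{-3}}{0.9}>10^{-3}.$$
This proves the lemma. \qed

\end{document}
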